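# Ranking by points and unbalanced venues

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adjacent categories model, counting the points given by the model's slopes reproduces the order of the estimated skills if all pairs of players meet equally often at each venue. We determine what is lost in a round-robin with an odd number of meetings, where this balance is impossible. We assume a known model with a home advantage, $M\to\infty$ players, and skills drawn from the Gaussian prior independently of the schedule. For every points rule and every assignment of the venues, the expected number of pairs ordered oppositely by the score and by the estimated skills is at least a constant times $M^{3/2}$. We find the best constant and show that the Berger tables used in chess attain it. They also asymptotically minimize the expected number of pairs that the score orders against the true skills. When the home and away totals are balanced, the order $M^{3/2}$ cannot be improved by any method that compares two players using only their own results. Finally, every odd round-robin with balanced totals admits results for which the score reverses all but a fraction $O(M^{-1/4})$ of the pairs.

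## 1 Introduction

A league table sorts the players by their accumulated points, whereas a statistician sorts them by the skills estimated in a model. Szczecinski (2026) showed that the score is sufficient for the skills when the outcomes follow the adjacent categories (AC) model and the points are its slopes. Extending Zermelo (1929) and Ford (1957), that paper also proved that the two orders then coincide on a round-robin in which every pair meets equally often at the two venues. Its proof uses this balance against every opponent, yet its data contain no reversal in the round-robins that lack it. Our objective is to find how far the condition can be relaxed.

The question matters whenever the pairs meet an odd number of times, as in most chess round-robins and in several football leagues. The organizer can balance each player's home and away totals, but must give the extra match of each pair to one of its members. We consider a known AC model with a home advantage and $M\to\infty$ players, whose skills are drawn from the Gaussian prior independently of the schedule. For any points rule, we find the smallest expected fraction of reversed pairs over all assignments of the venues. It is asymptotic to an explicit positive constant times $M^{-1/2}$, and it is attained by the Berger tables. Among the assignments that split the matches of every pair and every player as evenly as possible, the quasi-random ones are asymptotically the worst.

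We next ask whether a better use of the players' records can remove the loss. We allow any method that compares two players through the results of their own matches, which includes venue-dependent points, head-to-head results and results against common opponents. We also allow any schedule with equal match totals, balanced home and away totals, and between one and $K$ meetings per pair. Every such method misorders an expected fraction of order at least $M^{-1/2}$ if the schedule differs from each venue-balanced round-robin in a fixed proportion of the pairs.

These bounds concern a typical season. We also construct, for every odd round-robin with balanced totals, a season in which almost all pairs are reversed. Thus the smallest possible Kendall correlation between the two orders is $1$ with two meetings per pair, while it tends to $-1$ with one or three.

Section 2 defines the model and gives the probability of a reversal (Lemma 1). Section 3 derives the lower bounds and the optimal venues, Sec. 4 constructs the extreme season, and Sec. 5 concludes. The two asymptotic calculations are in the Appendices.

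## 2 Models and ranking strategies

The players are indexed by $i=1,\ldots,M$. Player $i$ meets $j$ in $k_{i,j}$ matches, and $d_{i,j}=-d_{j,i}$ is the number of these hosted by $i$ less the number hosted by $j$. We set $k_{i,i}=d_{i,i}=0$ and $d_i=\sum_l d_{i,l}$.

Throughout, $1\le k_{i,j}\le K$ for $i\neq j$, with $K$ fixed, and every player plays the same number $n$ of matches. We call the schedule *regular* if $|d_i|\le1$ for all $i$. An *odd round-robin* has $k_{i,j}=k$ for all pairs, with $k$ odd and fixed, so all its $d_{i,j}$, $i\ne j$, are odd.

### 2.1 Ranking by points and by estimated skills

We use the home-boost AC model of Szczecinski (2026), with the outcomes $y=0,\ldots,L-1$:

$$
\mathsf P_y(z)=\frac{e^{\alpha_y+\delta_y z}}{\sum_l e^{\alpha_l+\delta_l z}},\qquad \alpha_y=\alpha_{L-1-y},\qquad \delta_y+\delta_{L-1-y}=1,
$$

where $0=\delta_0\le\ldots\le\delta_{L-1}=1$. Against $j$, player $i$ obtains the outcome $y$ with probability $\mathsf P_y(\theta_i-\theta_j+\eta)$ at home and $\mathsf P_y(\theta_i-\theta_j-\eta)$ away. The home advantage $\eta$ is positive. The Bradley–Terry and Davidson models are the cases $L=2$ and $L=3$.

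Except in Sec. 4, the skills are independent with the density $f$ of $\mathcal N(0,1/\gamma)$, the schedule does not depend on them, and the matches are independent given the skills. All model parameters are fixed and known.

A *points rule* is any $\boldsymbol\xi$ with $0=\xi_0\le\ldots\le\xi_{L-1}=1$; it need not be constant-sum. The score $s_i^\xi$ adds $\xi_y$ over the outcomes of $i$. The expected points $G_\xi(z)=\sum_y\xi_y\mathsf P_y(z)$ have bounded first and second derivatives, and

$$
G_\xi'(z)=\sum_{y<y'}\mathsf P_y(z)\mathsf P_{y'}(z)(\xi_{y'}-\xi_y)(\delta_{y'}-\delta_y)\ge \mathsf P_0(z)\mathsf P_{L-1}(z)\ge\kappa e^{-|z|}. \tag{1}
$$

Here and below, $\kappa$ and $C$ denote positive constants that depend only on the model, $\boldsymbol\xi$ and $K$, and may change between occurrences. We put

$$
\tilde G_\xi(z)=\tfrac12\bigl[G_\xi(z+\eta)+G_\xi(z-\eta)\bigr],\qquad \check G_\xi(z)=\tfrac12\bigl[G_\xi(z+\eta)-G_\xi(z-\eta)\bigr],
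$$

and $g^\xi_{i,l}=k_{i,l}\tilde G_\xi+d_{i,l}\check G_\xi$. The function $\check G_\xi$ is positive and vanishes at $\pm\infty$, while $\tilde G_\xi$ has different limits there. Hence $1,\tilde G_\xi,\check G_\xi$ are linearly independent.

We omit the index $\xi$ when $\boldsymbol\xi=\boldsymbol\delta$. Since $G(z)+G(-z)=1$, the function $\check G$ is even and $g_{i,l}(z)+g_{l,i}(-z)=k_{i,l}$. The maximum a posteriori (MAP) estimate $\hat{\boldsymbol\theta}$ is the unique solution of

$$
F_i(\hat{\boldsymbol\theta})+\gamma\hat\theta_i=s_i,\qquad F_i(\boldsymbol\theta)=\sum_l g_{i,l}(\theta_i-\theta_l),\qquad i=1,\ldots,M. \tag{2}
$$

The pair $(i,j)$ is *reversed* if $(s^\xi_i-s^\xi_j)(\hat\theta_i-\hat\theta_j)<0$. We denote the probability of this event by $p_{i,j}$, and the fraction of reversed pairs by $\rho$.

### 2.2 The probability of a reversal

Let $Y$ be the outcome of a player with skill $t$ against an opponent with skill $\Theta\sim f$, at a venue chosen by a fair coin. Taking the variances conditionally on $\Theta$ and the venue, and then averaging, we define

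$$
a(t)=\mathbb E\operatorname{Var}(\delta_Y),\qquad b(t)=\mathbb E\operatorname{Cov}(\xi_Y,\delta_Y),\qquad c(t)=\mathbb E\operatorname{Var}(\xi_Y).
$$

Then $a(t)=\mathbb E\tilde G'(t-\Theta)$ and $b(t)=\mathbb E\tilde G_\xi'(t-\Theta)$, and both are at least $\kappa e^{-|t|}$ by (1).

The effect of the points rule is measured by $r(t)=c(t)-b(t)^2/a(t)$. By the Cauchy–Schwarz inequality, $r(t)\ge0$, with equality if and only if $\boldsymbol\xi=\boldsymbol\delta$. The effect of the schedule is measured by

$$
v_{i,j}(t)=\frac1n\sum_l\operatorname{Var}\Bigl[(k_{i,l}-k_{j,l})\tilde G_\xi(t-\Theta)+(d_{i,l}-d_{j,l})\check G_\xi(t-\Theta)\Bigr].
$$

The two are combined in

$$
I_{i,j}=\sqrt{\frac2\pi}\int\frac{f(t)^2}{b(t)}\sqrt{v_{i,j}(t)+2r(t)}\;\mathrm dt, \tag{3}
$$

which is bounded uniformly over the schedules.

**Lemma 1 (Reversal probability).** *Along any sequence of schedules and pairs $(i,j)$ with $M\to\infty$:*

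1. *if the schedules are regular, then $\sqrt n\,p_{i,j}=I_{i,j}+o(1)$, also when ties are counted as reversals;*
2. *if $|d_i|+|d_j|=o(M)$, then $\sqrt n\,p_{i,j}\ge I_{i,j}-o(1)$;*
3. *if $|d_i-d_j|/\sqrt n\to\infty$, then $\sqrt n\,p_{i,j}\to\infty$.*

*The same holds for reversals of the true order, $(s^\xi_i-s^\xi_j)(\theta_i-\theta_j)<0$, with $c(t)$ in place of $r(t)$.*

*Proof.* See Appendix A. ∎

Since the sequence is arbitrary, the errors are uniform over the schedules and pairs that satisfy the respective condition at a given rate.

**Points rules in practice.** On a venue-balanced round-robin, $v_{i,j}(t)=O(1/M)$ and only $r(t)$ remains. The football rule (0-1-3) has $\xi_1=\frac13$, whereas the model has $\delta_1=\frac12$. It therefore reverses an expected fraction of order $M^{-1/2}$ of the pairs even on a double round-robin, with the constant given by (3).

### 2.3 Relation to other work

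The bias that a schedule introduces into the standings was studied by Weiss (1986). Wessel, Hurkens and Spieksma (2025) assume that the order of the strengths is known in advance, and require the venues to alternate along it. Their venue pattern is (6) below, with the players numbered by strength. In our setting the numbering carries no information, and the optimality of (6) has a different cause. Csató, Fűrész and Havran (2026) look for the effect of the venue allocation in football data and find no significant one.

Without venues, rates for ranking against the true order are known (Chen, Gao and Zhang, 2022; Kunisky, Spielman and Yu, 2024). The expansion of the estimate that opens Appendix A is of the type developed for the Bradley–Terry model by Simons and Yao (1999) and Gao, Shen and Zhang (2023). We prove the version needed for ordinal outcomes and two venues.

For odd $M$, the pattern (6) is the *carousel* tournament, up to relabeling. Coregliano (2015) showed that its distances (4) are asymptotically uniformly distributed, and that it maximizes their second moment among balanced tournaments. Lemma 2 gives a comparison for all non-decreasing concave functions and all odd imbalances. Its proof adapts the counting behind the score inequalities of Landau (1953).

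## 3 Choosing the schedule

We first optimize the venues for a given points rule, and then let the ranking method vary as well.

### 3.1 The best venues in an odd round-robin

In an odd round-robin, the schedule enters (3) through the distance between two venue patterns,

$$
h_{i,j}=\frac1{4M}\sum_l(d_{i,l}-d_{j,l})^2\in[0,k^2]. \tag{4}
$$

For $k=1$ this is, up to $O(1/M)$, the fraction of the opponents whom $i$ and $j$ meet at different venues.

Let $\sigma(t)^2=\operatorname{Var}\check G_\xi(t-\Theta)>0$. Since $n=k(M-1)$, we have $v_{i,j}(t)=4h_{i,j}\sigma(t)^2/k+O(1/M)$. Thus $\sqrt{M/n}\,I_{i,j}=\Psi(h_{i,j})+o(1)$, where

$$
\Psi(h)=\sqrt{\frac2{\pi k}}\int\frac{f(t)^2}{b(t)}\sqrt{\frac{4h\,\sigma(t)^2}{k}+2r(t)}\;\mathrm dt \tag{5}
$$

is continuous, strictly increasing and strictly concave.

The *Berger assignment* splits $k-1$ matches of each pair evenly. The remaining one is hosted by the lower-numbered player if $i+j$ is odd, and by the higher-numbered player otherwise:

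$$
d_{i,j}=(-1)^{i+j+1}\operatorname{sign}(j-i). \tag{6}
$$

This assignment is regular. It is the colour rule of the Berger tables, apart from the games of the last player when $M$ is even. That exception keeps the schedule regular and changes the other distances by $O(1/M)$, so it does not affect the results.

We would like the distances to be small, but two players with similar patterns must still play each other. The next lemma quantifies this obstacle. We write $\operatorname{avg}$ for the average over pairs of distinct players.

**Lemma 2 (Venue distances).** *In an odd round-robin, for every player $i$ and every set $S$ of other players,*

$$
2M\sum_{j\in S}h_{i,j}\ge|S|^2-|S|-\sum_{j\in S}|d_i-d_j|. \tag{7}
$$

*If $\operatorname{avg}|d_i-d_j|=o(M)$, then every continuous, concave and non-decreasing $\psi$ on $[0,k^2]$ satisfies*

$$
\operatorname{avg}\psi(h_{i,j})\ge\int_0^1\psi(h)\,\mathrm dh-o(1). \tag{8}
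$$

*The Berger assignment attains (8) up to $o(1)$.*

*Proof.* An even integer $x$ satisfies $x^2\ge2|x|$, and any integer satisfies $x^2\ge2|x|-1$. The difference $d_{i,l}-d_{j,l}$ is even unless $l\in\{i,j\}$, so

$$
2Mh_{i,j}\ge\sum_l|d_{i,l}-d_{j,l}|-1.
$$

Split $S$ into $S_\pm=\{j\in S:\pm d_{i,j}>0\}$. The differences $d_{i,l}-d_{j,l}$ add up to $d_i-d_j$, so the triangle inequality, applied on $S_\pm$ and on its complement, gives

$$
\sum_l|d_{i,l}-d_{j,l}|\ge\pm2\sum_{l\in S_\pm}(d_{i,l}-d_{j,l})-|d_i-d_j|.
$$

We sum this over $j\in S_\pm$. The terms $d_{j,l}$ cancel by antisymmetry, and $\pm d_{i,l}\ge1$ for $l\in S_\pm$. The double sum therefore contributes at least $2|S_\pm|^2$. Since $2|S_+|^2+2|S_-|^2\ge|S|^2$, we obtain (7).

Now fix $x\in[0,1]$ and take $S=\{j\ne i:h_{i,j}<x\}$. Using (7) and $x|S|-|S|^2/(2M)\le Mx^2/2$,

$$
\sum_{j\neq i}(x-h_{i,j})^+\le\frac{Mx^2}2+\frac12+\frac1{2M}\sum_j|d_i-d_j|.
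$$

Averaging over $i$ gives (8) for $\psi(h)=-(x-h)^+$, whose integral is $-x^2/2$. For a general $\psi$ we have $\psi(h)\ge\psi(\min\{h,1\})$. The latter function is a uniform limit of its piecewise-linear interpolants, each of which is a constant plus a non-negative combination of the functions $-(x-h)^+$. This proves (8).

Under (6), two players of the same parity have different venues against exactly the opponents numbered between them. Two players of opposite parity have different venues against exactly the other opponents. Up to $O(1/M)$, the distance is thus $|i-j|/M$ in the first case and $1-|i-j|/M$ in the second. In each case, $|i-j|/M$ has the limiting density $2(1-x)$, and each case covers asymptotically half of the pairs. The limiting density of $h_{i,j}$ is $(1-h)+h=1$ on $[0,1]$, which gives equality in (8). ∎

**Proposition 1 (Optimal venues).** *Fix an odd $k$ and a points rule. Over all assignments of the venues in the round-robin, regular or not,*

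$$
\lim_{M\to\infty}\sqrt M\,\min\mathbb E\rho=\int_0^1\Psi(h)\,\mathrm dh>0, \tag{9}
$$

*and the Berger assignment attains this limit.*

*Regular assignments with $|d_{i,j}|=1$ for all pairs satisfy $\sqrt M\,\mathbb E\rho\le\Psi(\frac12)+o(1)$. This larger value is attained when they are quasi-random, meaning that $\operatorname{avg}|h_{i,j}-\frac12|\to0$.*

*Both statements hold for reversals of the true order, with $c(t)$ in place of $r(t)$ in (5).*

*Proof.* For regular assignments, part 1 of Lemma 1 gives

$$
\sqrt M\,\mathbb E\rho=\operatorname{avg}\Psi(h_{i,j})+o(1). \tag{10}
$$

By Lemma 2, the Berger assignment attains the right-hand side of (9).

For the lower bound, it suffices to consider a sequence of assignments along which $\sqrt M\,\mathbb E\rho$ is bounded. By part 3 of Lemma 1, the fraction of pairs with $|d_i-d_j|>M^{2/3}$ must tend to zero. As $|d_i|\le kM$, it follows that $\operatorname{avg}|d_i-d_j|=o(M)$.

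Since $\sum_jd_j=0$, we have $|d_i|\le M^{-1}\sum_j|d_i-d_j|$, so the mean of $|d_i|$ is $o(M)$ as well. Part 2 of Lemma 1 therefore applies uniformly to all but a vanishing fraction of the pairs. Because $\Psi$ is bounded, we get $\sqrt M\,\mathbb E\rho\ge\operatorname{avg}\Psi(h_{i,j})-o(1)$, and (8) completes the proof of (9).

Expanding the squares gives

$$
\sum_{i,j,l}(d_{i,l}-d_{j,l})^2=2M\sum_{i,l}d_{i,l}^2-2\sum_ld_l^2. \tag{11}
$$

If $|d_{i,j}|=1$ for all pairs, then $\operatorname{avg}h_{i,j}\le\frac12$. The upper bound follows from (10) and Jensen's inequality, and its attainment from the continuity of $\Psi$. The argument for the true order is identical. ∎

An example of a quasi-random assignment is the Paley tournament. Here $M\equiv3\pmod4$ is prime and $d_{i,j}$ is the Legendre symbol of $j-i$. It has $d_i=0$ and $\sum_ld_{i,l}d_{j,l}=-1$, so every distance equals $\frac12$. Making all the pairs equally dissimilar is thus asymptotically the worst of the evenly split designs.

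**Corollary 1 (The sufficient score).** *For $\boldsymbol\xi=\boldsymbol\delta$, let*

$$
\Lambda=2\sqrt{\frac2\pi}\int f(t)^2\,\frac{\sigma(t)}{a(t)}\,\mathrm dt.
$$

*Every odd round-robin has $\mathbb E\rho\ge\bigl(\frac23-o(1)\bigr)\Lambda/(k\sqrt M)$. Equality holds for the Berger assignment, while the Paley assignment has $1/\sqrt2$ in place of $\frac23$.*

*Proof.* Here $r=0$ and $b=a$, so $\Psi(h)=\Lambda\sqrt h/k$. ∎

For even $k$, balanced venues give $\rho=0$. For odd $k$, the best assignment improves on the quasi-random one by only $1-2\sqrt2/3\approx5.7\%$, so the design removes little of the loss. The bound is asymptotic, decreases as $1/k$ and vanishes with $\eta$. It does not conflict with the absence of reversals in the twelve-team seasons with $k=5$ reported by Szczecinski (2026).

### 3.2 When the two records are not enough

A *local method* declares, for each pair, either $i\succ j$ or $j\succ i$. Its decision may depend in any way on the model, the schedule and the results of the matches played by $i$ or $j$. The decisions need not be transitive. The method *errs* on a pair if the player it prefers has the strictly smaller MAP estimate.

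Let $\Delta$ be the fraction of the pairs that do not meet exactly $m$ times at each venue, minimized over the integer $m$. It is zero for a venue-balanced round-robin and one for an odd round-robin. We also put

$$
H_{i,j}=\frac1M\sum_l\bigl[(k_{i,l}-k_{j,l})^2+(d_{i,l}-d_{j,l})^2\bigr]\le5K^2.
$$

**Proposition 2 (Local methods).** *There is $\kappa>0$, depending only on the model and $K$, such that on regular schedules every local method errs on $(i,j)$ with probability at least*

$$
\frac{\kappa\sqrt{H_{i,j}}-o(1)}{\sqrt M}, \tag{12}
$$

*and errs on an expected fraction at least $(\kappa\Delta-o(1))/\sqrt M$ of the pairs. The $o(1)$ terms are uniform over the methods, schedules and pairs.*

*Proof.* The bound (12) is proved in Appendix B. Every column of $(k_{i,l})$ has the mean $\bar k=n/M$, so expanding the squares as in (11) gives

$$
\sum_{i,j}H_{i,j}=2\sum_{i,l}\bigl[(k_{i,l}-\bar k)^2+d_{i,l}^2\bigr]-\frac2M\sum_ld_l^2 .
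$$

Let $k_0$ be an integer nearest to $\bar k$. The bracket is at least $\frac14$ unless $(k_{i,l},d_{i,l})=(k_0,0)$, and this equality fails for at least a fraction $\Delta$ of the pairs. Hence $\operatorname{avg}H_{i,j}\ge\Delta/2-o(1)$. It remains to use $\sqrt{H_{i,j}}\ge H_{i,j}/(\sqrt5K)$ and to decrease $\kappa$. ∎

**Corollary 2 (Converse to the round-robin theorem).** *For a fixed points rule and a sequence of regular schedules, $\mathbb E\rho=o(M^{-1/2})$ if and only if $\boldsymbol\xi=\boldsymbol\delta$ and $\Delta\to0$.*

*Proof.* If $\boldsymbol\xi\ne\boldsymbol\delta$, then $r>0$, and $I_{i,j}$ is bounded away from zero. Ties have probability $o(M^{-1/2})$ by part 1 of Lemma 1, so Proposition 2 applies to the score and makes $\Delta\to0$ necessary.

Conversely, for $\boldsymbol\xi=\boldsymbol\delta$ we have $I_{i,j}\le C\sqrt{H_{i,j}}$. The $l$-th term of $H_{i,j}$ vanishes unless $l\in\{i,j\}$ or one of the pairs $(i,l)$, $(j,l)$ is counted in $\Delta$. Thus $\operatorname{avg}H_{i,j}\le C(\Delta+1/M)$, and Lemma 1 gives the claim. ∎

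## 4 An extreme example

We now choose the results instead of drawing them. We need to control how the solution of (2) responds to a change in the scores. Write $\operatorname{osc}\boldsymbol e=\max_ie_i-\min_ie_i$.

**Lemma 3 (Stability).** *Let $\varphi_{i,l}$, $i\neq l$, be increasing functions with $\varphi_{i,l}(0)=0$ and derivative at least $w>0$ on $[-1,1]$. If $\gamma'\ge0$ and*

$$
\sum_{l\ne i}\varphi_{i,l}(e_i-e_l)+\gamma'e_i=\chi_i\quad\text{for all }i,
$$

*then $\min\{\operatorname{osc}\boldsymbol e,1\}\le2\max_i|\chi_i|/(Mw)$.*

*Proof.* Let $e_i$ be the largest and $e_j$ the smallest entry. Then

$$
\chi_i-\chi_j\ge w\sum_l\bigl[\min\{e_i-e_l,1\}+\min\{e_l-e_j,1\}\bigr]\ge Mw\min\{e_i-e_j,1\}.\qquad∎
$$

For any $\boldsymbol\theta$, the vector $\boldsymbol e=\hat{\boldsymbol\theta}-\boldsymbol\theta$ satisfies the equations of Lemma 3 with $\gamma'=\gamma$ and

$$
\varphi_{i,l}(x)=g_{i,l}(\theta_i-\theta_l+x)-g_{i,l}(\theta_i-\theta_l),\qquad\chi_i=s_i-F_i(\boldsymbol\theta)-\gamma\theta_i. \tag{13}
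$$

By (1), we may take $w=\kappa\exp(-2\max_l|\theta_l|)$.

**Proposition 3 (Almost complete reversal).** *For every regular odd round-robin there are results for which $\rho\ge1-CM^{-1/4}$, simultaneously for all points rules. The constant $C$ depends only on the model and $k$.*

*Proof.* We may assume that $M$ is large. We use only the outcomes $0$ and $L-1$, so that all points rules give the same scores. Choose $z_0$ with $\beta=\check G(z_0)-\check G(0)\neq0$. For a set $S$ of at most $3\sqrt M$ players, to be chosen later, define

$$
T_i=\sum_{l\in S}d_{i,l},\qquad
\theta_i=\begin{cases}z_0,&i\in S,\\[2pt] -\dfrac{\beta\,T_i}{2k\tilde G'(0)M},&i\notin S.\end{cases}
$$

First, we compute the expected scores. Outside $S$ the skills are $O(M^{-1/2})$. For $i,l\notin S$, since $\check G$ is even,

$$
\tilde G(\theta_i-\theta_l)=\tfrac12+\tilde G'(0)(\theta_i-\theta_l)+O(1/M),\qquad\check G(\theta_i-\theta_l)=\check G(0)+O(1/M).
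$$

For $i\notin S$ and $l\in S$, the two values are $\tilde G(-z_0)$ and $\check G(z_0)$, up to $O(M^{-1/2})$. Summing over $l$ and using $|d_i|\le1$, we obtain, for $i\notin S$,

$$
F_i(\boldsymbol\theta)=F_0+k\tilde G'(0)M\theta_i+\beta T_i+O(1)=F_0+\tfrac12\beta T_i+O(1),
$$

where $F_0$ does not depend on $i$.

Second, we turn these values into results. Divide the point of each match between its players according to their expected scores, so that player $i$ receives $F_i(\boldsymbol\theta)$ in total. Consider all the divisions in which each total lies between $\lfloor F_i(\boldsymbol\theta)\rfloor$ and $\lceil F_i(\boldsymbol\theta)\rceil$. They form a non-empty flow polytope with integer bounds, which has an integer point. That point assigns a winner to every match and gives $|s_i-F_i(\boldsymbol\theta)|\le1$.

In (13), $\chi_i$ is now bounded and $w$ is a constant, so Lemma 3 gives $\operatorname{osc}(\hat{\boldsymbol\theta}-\boldsymbol\theta)=O(1/M)$. Hence, for $i,j\notin S$,

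$$
s_i-s_j=\frac\beta2(T_i-T_j)+O(1),\qquad M(\hat\theta_i-\hat\theta_j)=-\frac{\beta}{2k\tilde G'(0)}(T_i-T_j)+O(1).
$$

The pair is therefore reversed whenever $|T_i-T_j|>C_0$, where the constant $C_0$ does not depend on $S$.

Third, we choose $S$. Include each player independently with probability $M^{-1/2}$. At least $Mh_{i,j}/k^2$ of the integers $d_{i,l}-d_{j,l}$ are non-zero, so at least $Mh_{i,j}/(4k^3)$ of them share one non-zero value. Conditionally on the membership of the remaining players, $T_i-T_j$ is a shifted non-zero integer multiple of a binomial variable. The atoms of a binomial law are at most a constant divided by its standard deviation, so

$$
\Pr\{|T_i-T_j|\le C_0\}\le CM^{-1/4}h_{i,j}^{-1/2}.
$$

By (7) and $|d_i-d_j|\le2$, the $m$-th smallest distance from $i$ is at least $(m-3)/(2M)$. The expected number of players $j\ne i$ with $|T_i-T_j|\le C_0$ is thus at most

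$$
3+CM^{1/4}\sum_{m=4}^{M}(m-3)^{-1/2}=O(M^{3/4}).
$$

By Markov's inequality, some $S$ has both $|S|\le3\sqrt M$ and only a fraction $O(M^{-1/4})$ of such pairs. The pairs with a member in $S$ form a further fraction $O(M^{-1/2})$, and all the others are reversed. ∎

For odd $M$, each player in this example plays exactly as many matches at home as away, and every pair is schedule-equivalent. The balance against each opponent in Proposition 1 of Szczecinski (2026) therefore cannot be replaced by the balance of the season totals.

## 5 Conclusions

We have measured how much of the agreement between the points table and the estimated skills survives when the venues cannot be balanced. For a known AC model with a home advantage, and as the number of players grows, we found the following.

- With skills drawn from the prior, every odd round-robin and every points rule produce an expected number of reversed pairs of order at least $M^{3/2}$. The Berger tables attain the best constant, against both the estimated and the true skills (Proposition 1).

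- On regular schedules with between one and $K$ meetings per pair, a method restricted to the two players' own results can avoid this order only if the schedule is asymptotically a venue-balanced round-robin (Proposition 2). A fixed points rule avoids it if and only if, in addition, its points are the slopes of the model (Corollary 2).

- In the worst case, balancing the season totals in an odd round-robin gives almost no protection. All but a fraction $O(M^{-1/4})$ of the pairs can be reversed (Proposition 3).

The main limitation of the first two findings is that the schedule is fixed without knowledge of the skills. An organizer with reliable prior ratings can spread each player's home matches over strong and weak opponents, as Wessel et al. (2025) propose, and those two bounds do not cover that case. We have not determined the best constant for local methods, or whether the exponent $\frac14$ in Proposition 3 can be improved.

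## Appendix A Proof of Lemma 1

We expand the estimate, reduce $p_{i,j}$ to an integral over the skills of the two players, find the limit of the integrand, and bound its tails.

**The expansion.** Let $R=(\log M)^{2/3}$ and condition on any skills with $\max_l|\theta_l|\le R$. The constant $w$ following (13) is then $\kappa e^{-2R}=M^{-o(1)}$. Put

$$
\varepsilon_i=s_i-F_i(\boldsymbol\theta),\qquad w_{i,l}=g_{i,l}'(\theta_i-\theta_l),\qquad w_i=\sum_lw_{i,l},\qquad x_i=\varepsilon_i/w_i.
$$

The variable $\varepsilon_i$ is centered and has variance $w_i\ge(M-1)w$.

Each match adds a bounded centered variable to $\varepsilon_l$ for its host and subtracts it for its visitor. Thus $\sum_lw_{i,l}x_l$ is a combination of at most $KM^2$ independent bounded centered variables, with coefficients at most $C/(Mw)$ in absolute value. By Hoeffding's inequality, with probability $1-O(M^{-2})$, for all $i$,

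$$
|\varepsilon_i|\le\sqrt M\log M,\qquad\Bigl|\sum_lw_{i,l}x_l\Bigr|\le w^{-1}\log M. \tag{14}
$$

Assume (14). Lemma 3 and (13) show that $\boldsymbol e=\hat{\boldsymbol\theta}-\boldsymbol\theta$ has $\operatorname{osc}\boldsymbol e\le M^{-1/2+o(1)}$. Both $\sum_iF_i(\hat{\boldsymbol\theta})$ and $\sum_is_i$ equal the number of matches, so $\sum_i\hat\theta_i=0$ by (2), and $|\hat\theta_i|\le2R+1$. A Taylor expansion of (2) gives

$$
\sum_lw_{i,l}(e_i-e_l)=\varepsilon_i-\gamma\hat\theta_i+O\bigl(M(\operatorname{osc}\boldsymbol e)^2\bigr)=\varepsilon_i+O(M^{o(1)}).
$$

By (14), also $\sum_lw_{i,l}(x_i-x_l)=\varepsilon_i+O(M^{o(1)})$. We subtract the two equations and apply Lemma 3 with the linear functions $\varphi_{i,l}(x)=w_{i,l}x$ and $\gamma'=0$. For large $M$, this yields

$$
\operatorname{osc}(\hat{\boldsymbol\theta}-\boldsymbol\theta-\boldsymbol x)\le M^{-3/4}. \tag{15}
$$

Let $\mathcal E$ be the event that $\max_l|\theta_l|\le R$, that (15) holds, and that at least $\frac M2\int_{-1}^1f$ players have $|\theta_l|\le1$. Gaussian tails and Hoeffding's inequality give $\Pr(\mathcal E)=1-O(M^{-2})$. The same holds conditionally on any $\theta_i,\theta_j\in[-R,R]$.

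**The integral.** From now on we condition on $\theta_i=t$ and $\theta_j=t'=t-u/\sqrt n$, and write

$$
U=\sqrt n(\hat\theta_i-\hat\theta_j),\qquad V=\frac{s_i^\xi-s_j^\xi}{\sqrt n\,b(t)},\qquad q(t,u)=\Pr\{UV<0,\ \mathcal E\}.
$$

A change of variables gives

$$
\sqrt n\,p_{i,j}=\iint f(t)f(t')\,q(t,u)\,\mathrm du\,\mathrm dt+o(1). \tag{16}
$$

It suffices to prove each claim along a further subsequence of any given subsequence. Call $(k_{i,l},d_{i,l},k_{j,l},d_{j,l})$ the *type* of the opponent $l$; there are finitely many types. We may assume that their frequencies converge and that $(d_i-d_j)/\sqrt n\to\nu\in[-\infty,\infty]$. Then $v_{i,j}(t)\to v(t)$ for every $t$, and, by dominated convergence, $I_{i,j}$ tends to the corresponding integral $I$.

**The limit.** Fix $(t,u)$, let $\varepsilon^\xi_i=s_i^\xi-\mathbb E[s_i^\xi\mid\boldsymbol\theta]$, and let $\mu(t)=\mathbb E\check G_\xi(t-\Theta)>0$. With both sums over $l\ne i,j$,

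$$
\begin{aligned}
s_i^\xi-s_j^\xi={}&\varepsilon_i^\xi-\varepsilon_j^\xi+\sum_l\bigl[g^\xi_{j,l}(t-\theta_l)-g^\xi_{j,l}(t'-\theta_l)\bigr]\\
&+\sum_l\bigl[g^\xi_{i,l}(t-\theta_l)-g^\xi_{j,l}(t-\theta_l)\bigr]+O(1).
\end{aligned}\tag{17}
$$

The two players have equal match totals, so the second sum has mean $(d_i-d_j)\mu(t)+O(1)$. After centering and dividing by $\sqrt n$, it converges in law to $W\sim\mathcal N(0,v(t))$. The first sum is $O(\sqrt n)$.

Suppose that $|d_i|+|d_j|=o(M)$ and that $\nu$ is finite. Each player then has asymptotically half of the matches at home. By the law of large numbers, the first sum in (17) is $\sqrt n\,(ub(t)+o_P(1))$, and $w_i/n$ and $w_j/n$ tend to $a(t)$ in probability.

Given the skills, and apart from the at most $K$ head-to-head matches, the vector $(\varepsilon_i-\varepsilon_j,\ \varepsilon_i^\xi-\varepsilon_j^\xi)$ is a sum of independent bounded centered terms. Its conditional covariance matrix, divided by $n$, converges in probability to

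$$
2\begin{pmatrix}a&b\\b&c\end{pmatrix},
$$

where we omit the argument $t$. The central limit theorem therefore gives a centered Gaussian limit $(N,N^\xi)$ with this covariance. It is independent of $W$, because the convergence holds conditionally on the skills and the second sum in (17) depends on the skills alone. With (15), we conclude that

$$
U=u+\frac{\varepsilon_i-\varepsilon_j}{a\sqrt n}+o_P(1),\qquad(U,V)\Rightarrow\Bigl(u+\frac Na,\ u+\frac{N^\xi+W+\nu\mu}b\Bigr). \tag{18}
$$

Neither limiting coordinate has an atom. Hence $q(t,u)$ converges to the probability $q_\infty(t,u)$ that they have opposite signs, whether or not ties are counted.

For any numbers $A$ and $B$, the set of $u$ with $(u+A)(u+B)<0$ has length $|A-B|$. Thus

$$
\int q_\infty(t,u)\,\mathrm du=\mathbb E\Bigl|\frac{N^\xi+W+\nu\mu}b-\frac Na\Bigr|.
$$

The variable on the right is Gaussian, with variance

$$
\frac{2c+v}{b^2}-\frac4a+\frac2a=\frac{v+2r}{b^2}.
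$$

Its expected absolute value is at least $\sqrt{2/\pi}\,\sqrt{v+2r}/b$, with equality if $\nu=0$. Fatou's lemma in (16) proves part 2 when $\nu$ is finite.

**The tails.** Let $t_*=\max\{|t|,|t'|\}$. For skills allowed by $\mathcal E$, (1) gives $w_i,w_j\ge\kappa Me^{-t_*}$. Given the skills, $x_i$ and $x_j$ are centered, with variances $1/w_i$ and $1/w_j$. By (15) and Chebyshev's inequality, for $|u|\ge1$ and large $M$,

$$
\Pr\{uU\le0,\ \mathcal E\}\le Ce^{t_*}/u^2. \tag{19}
$$

If $\nu=+\infty$, then (17) shows that $\Pr\{V>0\}\to1$ for every fixed $(t,u)$. By (19), $\liminf q(t,u)\ge\frac12$ for all sufficiently negative $u$. Fatou's lemma makes (16) diverge, and the case $\nu=-\infty$ is symmetric. This proves part 3 and the remaining case of part 2.

Finally, let the schedule be regular, so that $\nu=0$. Given $t$ and $t'$, the difference $s^\xi_i-s^\xi_j$ has mean $n\int_{t'}^tb(z)\,\mathrm dz+O(1)$. It has variance $O(n)$, being a sum of independent bounded contributions of the opponents. The leading term of the mean has the sign of $u$ and magnitude at least $\kappa\sqrt n\,|u|e^{-t_*}$. Chebyshev's inequality gives

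$$
\Pr\{uV\le0\}\le Ce^{2t_*}/u^2,
$$

the bound being trivial when $|u|e^{-t_*}$ is below a constant.

The event $UV\le0$ implies $uU\le0$ or $uV\le0$. Since $f(t')e^{2|t'|}$ is bounded, the integrand in (16), with or without ties, is at most $Cf(t)e^{2|t|}\min\{1,u^{-2}\}$. Dominated convergence proves part 1.

For the true order, we replace $U$ by $u$ throughout. The term $N/a$ disappears, and the variance becomes $(v+2c)/b^2$. ∎

## Appendix B Proof of the bound (12)

We keep the conditioning and the subsequence of Appendix A, and let $H=\lim H_{i,j}$. We may assume $H>0$. We allow the method to know $\theta_i$ and $\theta_j$, which can only reduce the smallest attainable error. Let $\mathcal F$ denote this information together with the results of all the matches of $i$ and $j$.

Given $\mathcal F$, the skills $\theta_l$, $l\neq i,j$, are independent. The density of each is proportional to $f$ times the probabilities of its at most $2K$ results against $i$ and $j$.

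Let $s_{i,l}$ be the score of $i$ against $l$ under the rule $\boldsymbol\delta$, and put $\zeta_l=g_{i,l}(t-\theta_l)-g_{j,l}(t'-\theta_l)$. Define

$$
X=\frac1{\sqrt n}\sum_{l\ne i,j}\bigl(s_{i,l}-s_{j,l}-\mathbb E[\zeta_l\mid\mathcal F]\bigr),\qquad Z=\frac1{\sqrt n}\sum_{l\ne i,j}\bigl(\zeta_l-\mathbb E[\zeta_l\mid\mathcal F]\bigr).
$$

The first relation in (18) becomes

$$
U=u+(X-Z)/a(t)+o_P(1),
$$

where $X$ is determined by $\mathcal F$.

The terms of $X$ are independent, centered and bounded. For each type of opponent, their variance is continuous in $(t,t')$. Since $t'\to t$, the variable $X$ converges in law to a possibly degenerate Gaussian $X_\infty$ whose law does not depend on $u$. Similarly, by the law of large numbers, $\operatorname{Var}(Z\mid\mathcal F)$ converges in probability to a number $\tau(t)^2$, which is evaluated at $t'=t$.

At $t'=t$ we have

$$
\zeta_l=(k_{i,l}-k_{j,l})\tilde G(t-\theta_l)+(d_{i,l}-d_{j,l})\check G(t-\theta_l).
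$$

Only finitely many conditional densities of $\theta_l$ are possible, and each is positive everywhere. Because $1,\tilde G,\check G$ are linearly independent, the covariance matrix of $(\tilde G(t-\theta_l),\check G(t-\theta_l))$ is positive definite under each of them. Let $\lambda(t)$ be the smallest eigenvalue among these matrices. It is positive and continuous, and depends only on the model and $K$. As $n\le KM$,

$$
\tau(t)^2\ge\lambda(t)H/K>0.
$$

Given $\mathcal F$, the variable $Z$ is a normalized sum of independent bounded centered terms. By the Berry–Esseen theorem, its conditional distribution function converges uniformly, in probability, to that of $\mathcal N(0,\tau(t)^2)$.

Whichever sign of $U$ the method chooses from $\mathcal F$, the opposite sign therefore occurs with probability at least

$$
\mathbb E\,Q\Bigl(\frac{|a(t)u+X_\infty|}{\tau(t)}\Bigr)-o(1),
$$

where $Q$ is the standard Gaussian tail. Since $\int Q(|x|)\,\mathrm dx=\sqrt{2/\pi}$, the integral of this expectation over $u$ equals $\sqrt{2/\pi}\,\tau(t)/a(t)$. The change of variables in (16) and Fatou's lemma give

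$$
\liminf\sqrt n\,\Pr\{\text{error on }(i,j)\}\ge\sqrt{\frac{2H}{\pi K}}\int f(t)^2\frac{\sqrt{\lambda(t)}}{a(t)}\,\mathrm dt.
$$

The integral is a positive constant and $n\le KM$, which proves (12). ∎
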